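# A Short Proof of Sample Average Convergence for Preference Robust Shortfall Risk Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delage, Guo and Xu proved that the sample average approximation of a preference robust shortfall risk (PRSR) minimization problem converges, with an exponential rate for the optimal value. Their proof uses nets of loss functions, a uniform large deviation theorem and Robinson's error bound. We replace these tools by one convexity inequality on a finite partition of the sample space and Chernoff's bound for the binomial distribution. The argument needs a continuous cost, a compact decision set and a compactly supported distribution. Their tail condition, as stated, forces compact support, so we obtain their theorem in full. Their Slater, equi-Lipschitz and Hölder conditions and the convexity of the cost are not used, and our constants do not depend on the set of convex loss functions. For unbounded support, the same inequality gives the exponential rate under a Slater condition and an exponential moment condition on the losses. We also include the short standard proof of their representation of PRSR as a worst-case shortfall risk.

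**Key words.** Utility-based shortfall risk measure, preference robust optimization, sample average approximation, exponential convergence, increasing convex order.

## 1 Introduction

A shortfall risk measure tells an investor how much cash makes a position acceptable. Given a non-decreasing loss function $l:\mathbb R\to\mathbb R$ and a level $\lambda$ interior to its range, Föllmer and Schied [4] assign to a position $Z$ the risk

$$\rho(Z):=\inf\{t:\mathbb E_P[l(-Z-t)]\le\lambda\}. \tag{1.1}$$

We write $\mathrm{SR}^P_l$ for this measure when $\lambda=l(0)$. An investor can seldom specify $l$ exactly. Delage, Guo and Xu [2] therefore ask for acceptability under every member of a set $L$ of convex loss functions:

$$\text{(PRSR)}\qquad \mathrm{SR}^P_L(Z):=\inf\Big\{t:\sup_{l\in L}\big\{\mathbb E_P[l(-Z-t)]-l(0)\big\}\le0\Big\}. \tag{1.2}$$

For a cost $c(x,\xi)$ depending on a decision $x$ and a random vector $\xi$, they study

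$$\text{(PRSRP)}\qquad \min_{x\in X}\ \mathrm{SR}^P_L(-c(x,\xi)) \tag{1.3}$$

and the problem (PRSRP-N) in which $P$ is replaced by the empirical distribution $P_N$ of $N$ independent samples.

Two theorems support this model. The representation theorem [2, Theorem 2.1] identifies $\mathrm{SR}_L^P$ with $\sup_{l\in L}\mathrm{SR}^P_l$. The convergence theorem [2, Theorem 5.2] says that the optimal value of (PRSRP-N) converges exponentially fast and that cluster points of its solutions solve (PRSRP). All numbering, and all comparisons below, refer to the 2018 preprint of [2].

The convergence theorem is the harder of the two. Its proof in [2] covers $L$ by an Arzelà–Ascoli net and applies the uniform large deviation theorem of Shapiro and Xu [13] to each member of the net. It then converts the error in the constraint into a Hausdorff distance between feasible sets by Robinson's error bound [12]. We know of no other proof of that theorem. Nets of utility functions were used earlier by Haskell et al. [6] for stochastic dominance constraints, whose sample average approximation was also studied by Hu et al. [7].

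More is known for a single risk measure. Krätschmer et al. [9] prove strong consistency of plug-in estimators under integrability conditions. Bartl and Tangpi [1] obtain sharp deviation bounds for shortfall risk with a strictly increasing loss and bounded positions depending linearly on the decision. Prashanth and Bhat [11] use the Wasserstein distance for Lipschitz losses with slope bounded away from zero. The constants in these bounds depend on the loss function, so the bounds do not pass directly to a supremum over $L$.

In this paper, we measure the sampling error in cash from the start. Suppose that one distribution gives every cell of a partition at least $1-s$ times the mass that another gives it. For a cost of range $D$ which is constant on cells, convexity shows that the discrepancy is worth at most $sD$ units of cash, whatever the loss function. Thus only finitely many cell frequencies have to be estimated. There is no need to approximate $L$ or $X$, and no constraint error remains to be converted by an error bound. Partitioning the sample space is a classical device, and the inequality is an elementary comparison in increasing convex order. Our contribution is their use to prove the theorem in this way.

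Section 2 proves the representation theorem. Section 3 proves the convergence theorem for compact support, which includes every instance allowed by the hypotheses of [2]. Section 4, which is not needed for that purpose, treats unbounded support under a Slater condition and moment conditions. Section 5 concludes. We do not discuss the linear programming reformulations in [2].

## 2 Representation of preference robust shortfall risk

We begin with the class of loss functions used in [2].

**Definition 2.1** *$\mathcal L$ denotes the class of convex non-decreasing functions $l:\mathbb R\to\mathbb R$ for which there is $z_0<0$ such that $l$ is strictly increasing on $[z_0,\infty)$.*

Every $l\in\mathcal L$ is continuous, tends to $+\infty$ at $+\infty$, and satisfies $l(-y)<l(0)<l(y)$ for $y>0$. Positions $Z$ are integrable, so $\mathbb E_P[l(-Z-t)]$ is well defined in $(-\infty,+\infty]$.

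A measure (1.1) is *normalized* if $\rho(0)=0$. As in [2], a convex shortfall risk measure has a convex loss function. On a nonatomic space this follows from convexity of $\rho$ itself, by a result of Weber [14] which we prove in Appendix A.

**Theorem 2.1 ([2, Theorem 2.1])** *For every $L\subseteq\mathcal L$, we have $\mathrm{SR}^P_L=\sup_{l\in L}\mathrm{SR}^P_l$. For every set $\mathcal R$ of normalized convex shortfall risk measures, we have $\sup_{\rho\in\mathcal R}\rho=\mathrm{SR}^P_{L_{\mathcal R}}$, where $L_{\mathcal R}:=\{l\in\mathcal L:\mathrm{SR}^P_l\in\mathcal R\}$.*

**Proof.** A number $t$ feasible in (1.2) is feasible for each $l\in L$, so $t\ge\sup_l\mathrm{SR}^P_l(Z)$. A number $t>\sup_l\mathrm{SR}^P_l(Z)$ is feasible for each $l$ by monotonicity, and hence feasible in (1.2). This proves the first identity, infinite values included.

For the second, it suffices to check that each $\rho\in\mathcal R$, written as (1.1), has $\lambda=l(0)$ and $l\in\mathcal L$. Normalization says that $\sup\{y:l(y)\le\lambda\}=0$, so $l(0)=\lambda$ by continuity. Since $\lambda$ is interior to the range of $l$, there are $z_1<z_0<0$ with $l(z_1)<l(z_0)$. By convexity, $l$ is strictly increasing on $[z_0,\infty)$. ■

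This is the familiar observation that a supremum of risk measures corresponds to an intersection of acceptance sets, see [5, Chapter 4]. It avoids the case distinctions in [2] and [15, Proposition 2.1], but we claim no novelty for it.

## 3 Sample average approximation of (PRSRP)

### 3.1 Problem set-up

From now on $P$ is the distribution of $\xi$, the closed set $\Xi\subseteq\mathbb R^d$ is its support, and $P_N$ is the empirical distribution of independent samples $\xi^1,\dots,\xi^N$. Put

$$v(x,t):=\sup_{l\in L}\big\{\mathbb E_P[l(c(x,\xi)-t)]-l(0)\big\},\qquad \mathcal F:=\{(x,t)\in X\times\mathbb R:v(x,t)\le0\}.$$

Problem (PRSRP) is to minimize $t$ over $\mathcal F$, and $\vartheta$ denotes its optimal value. We define $v_N$, $\mathcal F_N$ and $\vartheta_N$ in the same way from $P_N$.

**Assumption 3.1** *The set $X\subset\mathbb R^n$ is nonempty and compact, $c$ is continuous on $X\times\Xi$, and $L\subseteq\mathcal L$ is nonempty.*

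In addition to this, [2, Theorem 5.2] assumes the following.

(S) There are $(x_0,t_0)\in X\times\mathbb R$ and $\theta>0$ with $v(x_0,t_0)\le-\theta$.

(C1) For each compact $T\subset\mathbb R$ and each $\epsilon>0$ there is a compact $\Xi_\epsilon\subseteq\Xi$ such that, with probability 1,
$$\sup_{N,\,x\in X,\,t\in T,\,l\in L}\mathbb E_{P_N}\Big[\big|l\big((c(x,\xi)-t)\mathbf 1_{\Xi\setminus\Xi_\epsilon}(\xi)\big)\big|\Big]\le\epsilon .$$

(C2) On every bounded interval, the functions in $L$ are uniformly bounded and have a common Lipschitz constant.

It also assumes that $c$ is Hölder continuous and convex in $x$, and that $\mathbb E_P[\min_x c(x,\xi)]<\infty$. Of these additional hypotheses we shall use only (C1), and only through the next lemma.

**Lemma 3.1** *Under Assumption 3.1, condition (C1) implies that $\Xi$ is compact.*

**Proof.** Fix $x\in X$ and $l\in L$, and choose $t$ such that $l(c(x,\xi)-t)>1$ with positive probability. Apply (C1) with $T=\{t,t+2\}$ and $N=1$. For almost every $\xi$, either

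(a) $\xi\in\Xi_\epsilon$ and $|l(0)|\le\epsilon$, or

(b) $|l(c(x,\xi)-t)|\le\epsilon$ and $|l(c(x,\xi)-t-2)|\le\epsilon$.

For every $\epsilon\le1$, alternative (b) fails with positive probability, so $l(0)=0$. Now take $\epsilon<\min\{l(1),-l(-1)\}$. Then $|l(y)|\le\epsilon$ implies $|y|<1$, so (b) is impossible. Hence $P(\Xi_\epsilon)=1$, and the support $\Xi$ equals $\Xi_\epsilon$. ■

### 3.2 A comparison inequality

The following lemma is the only estimate on loss functions that we need.

**Lemma 3.2** *Let $Q,Q'$ be probability measures on a set partitioned into nonempty measurable cells $A_1,\dots,A_m$, and let $s\in[0,1]$ satisfy*
$$Q(A_j)\ge(1-s)Q'(A_j),\qquad j=1,\dots,m.$$
*Let $f$ be a measurable function with values in $[a,a+D]$ and oscillation at most $\epsilon$ on each cell. Then, for every convex non-decreasing $l:\mathbb R\to\mathbb R$,*
$$\mathbb E_{Q}[l(f)]\ \ge\ \mathbb E_{Q'}[l(f-\epsilon-sD)].$$

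**Proof.** Let $y_j:=\inf_{A_j}f$. The numbers $Q(A_j)-(1-s)Q'(A_j)$ are nonnegative and sum to $s$, and $l(y_j)\ge l(a)$. Therefore

$$\begin{aligned}
\mathbb E_Q[l(f)]\ \ge\ \sum_jQ(A_j)\,l(y_j)\ &\ge\ \sum_jQ'(A_j)\big[(1-s)\,l(y_j)+s\,l(a)\big]\\
&\ge\ \sum_jQ'(A_j)\,l\big(y_j-s(y_j-a)\big),
\end{aligned}$$

where the last step is convexity. On $A_j$ we have $y_j-s(y_j-a)\ge f-\epsilon-sD$. ■

### 3.3 Convergence of values and solutions

We use Chernoff's bound in the following form [10, Corollary 4.6]: if $P(A)>0$ and $0<s<1$, then

$$\operatorname{Prob}\big(|P_N(A)-P(A)|\ge sP(A)\big)\le2e^{-NP(A)s^2/3}. \tag{3.4}$$

The next theorem contains [2, Theorem 5.2].

**Theorem 3.1** *Let Assumption 3.1 hold, and suppose that (C1) holds or that $\Xi$ is compact.*

*(i) For every $\delta>0$ there are $C,\beta>0$, independent of $N$ and $L$, such that*
$$\operatorname{Prob}(|\vartheta_N-\vartheta|\ge\delta)\le Ce^{-\beta N}\qquad\text{for all }N\ge1. \tag{3.5}$$

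*(ii) With probability 1, every cluster point of a sequence $(x_N,t_N)$ of optimal solutions of (PRSRP-N) is an optimal solution of (PRSRP).*

**Proof.** By Lemma 3.1, $\Xi$ is compact in both cases. Fix $\delta>0$, and choose $a$ and $D\ge\delta$ with $c(X\times\Xi)\subseteq[a,a+D]$. In both problems $t=a+D$ is feasible and no $t<a$ is, so $\vartheta$ and $\vartheta_N$ are finite.

Part (i). Since $c$ is uniformly continuous, $\Xi$ can be partitioned into Borel cells $A_1,\dots,A_m$ on which every $c(x,\cdot)$ has oscillation at most $\delta/2$. Let $p$ be the least positive value of $P(A_j)$, let $s:=\delta/(2D)$, and consider the event

$$G_N:=\big\{\,|P_N(A_j)-P(A_j)|\le sP(A_j)\ \text{ for all }j\,\big\}.$$

Null cells almost surely receive no samples, so (3.4) gives

$$\operatorname{Prob}(G_N^c)\le2m\,e^{-Np\delta^2/(12D^2)}. \tag{3.6}$$

On $G_N$ we have $P_N(A_j)\ge(1-s)P(A_j)$. We also have $P(A_j)\ge(1-s)P_N(A_j)$, because $(1-s)(1+s)\le1$. Lemma 3.2 thus applies in both directions, with $\epsilon+sD=\delta$. Taking suprema over $l$, we obtain

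$$v(x,t+\delta)\ \le\ v_N(x,t)\ \le\ v(x,t-\delta)\qquad\text{for all }(x,t)\in X\times\mathbb R. \tag{3.7}$$

So adding $\delta$ to $t$ turns a feasible point of either problem into a feasible point of the other. Hence $|\vartheta_N-\vartheta|\le\delta$ on $G_N$. Replacing $\delta$ by $\delta/2$ gives (3.5).

Part (ii). Apply (3.6) and the Borel–Cantelli lemma with $\delta=1/k$, $k=1,2,\dots$. Almost surely, for each $k$ and all large $N$,
$$|t_N-\vartheta|\le1/k\qquad\text{and}\qquad(x_N,t_N+1/k)\in\mathcal F.$$
The set $\mathcal F$ is closed, since $v$ is a supremum of continuous functions. Every cluster point therefore has the form $(\hat x,\vartheta)$ and belongs to $\mathcal F$. ■

**Remark 3.1** (i) The event $G_N$ does not involve $L$. Thus (3.7) holds on it for all $L$ simultaneously, even if $L$ is chosen after the sample is seen.

(ii) Under (C2), $v(x,\cdot)$ is Lipschitz on bounded intervals, uniformly in $x$. Then (3.6) and (3.7) also give the uniform exponential convergence of $v_N$ to $v$ on compact sets, which is [2, Theorem 5.1].

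(iii) The constants depend on $P$, and we do not claim that their dependence on $\delta$ is sharp. Some dependence on $P$ is unavoidable. For $L=\mathcal L$, the losses $\max(y,ky)$, $k\ge1$, show that PRSR is the essential supremum of the cost, and a sample may miss a rare large value. Kania [8] characterizes the law-invariant coherent risk measures that can be estimated uniformly over all distributions on an interval.

## 4 Distributions with unbounded support

Condition (C1) was introduced in [2] to allow unbounded support, although Lemma 3.1 shows that it does not. We now check that our argument does not depend on this feature of its wording. Define the envelope

$$H_t(\xi):=\sup_{x\in X,\ l\in L}|l(c(x,\xi)-t)-l(0)|.$$

It is lower semicontinuous, and hence measurable.

**Theorem 4.1** *Let Assumption 3.1 and (S) hold, and suppose that $\mathbb E_P[H_t]<\infty$ for every $t$. Then $\vartheta_N\to\vartheta$ almost surely, and assertion (ii) of Theorem 3.1 holds. If moreover for every $t$ there is $\sigma>0$ with $\mathbb E_P[e^{\sigma H_t}]<\infty$, then (3.5) holds for every $\delta>0$, with constants that may depend on $L$.*

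**Proof.** Subtracting constants, we may assume that $l(0)=0$ for all $l\in L$. Let $r(x):=\inf\{t:v(x,t)\le0\}$, and define $r_N$ from $v_N$ in the same way. Then $\vartheta=\inf_X r$ and $\vartheta_N=\inf_X r_N$.

**Step 1: a margin around $r(x)$.** Choose a compact $K_0\subseteq\Xi$ with $P(K_0)>0$ and $\mathbb E_P[H_{t_0}\mathbf 1_{K_0^c}]\le\theta/4$. Choose $t_+\ge t_0$ such that $c(x,\xi)-t_+\le c(x_0,\xi)-t_0$ on $X\times K_0$. Then
$$l(c(x,\xi)-t_+)\le l(c(x_0,\xi)-t_0)+2H_{t_0}(\xi)\mathbf 1_{K_0^c}(\xi),$$
so $v(x,t_+)\le-\theta/2$ for all $x$. For a fixed $l\in L$ and $t\le t_0$,
$$v(x,t)\ge P(K_0)\,l\Big(\min_{X\times K_0}c-t\Big)-\theta/4.$$
Hence there is $t_-<t_+$ with $v(x,t_-)>0$ for all $x$.

The function $v(x,\cdot)$ is finite, convex and non-increasing. It follows that $r(x)\in[t_-,t_+]$ and $v(x,r(x))=0$. With $\Lambda:=t_+-t_-+1$, we also have $v(x,r(x)+\Lambda)\le-\theta/2$. Fix $\delta\in(0,1]$ and put $\gamma:=\delta\theta/(2\Lambda)$. Convexity gives

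$$v(x,r(x)+\delta)\le-\gamma,\qquad v(x,r(x)-\delta)\ge\gamma\qquad\text{for all }x\in X. \tag{4.8}$$

**Step 2: comparison on a compact set.** Let $H:=\max\{H_{t_--2},H_{t_++2}\}$. By monotonicity, $H$ dominates $H_t$ for $t\in[t_--2,t_++2]$. Choose a compact $K\subseteq\Xi$ with $P(K)>0$ and $\mathbb E_P[H\mathbf 1_{K^c}]\le\gamma/8$. Construct $D$, $s$ and the cells $A_j$ as in the proof of Theorem 3.1, with $K$ in place of $\Xi$. Let $G_N$ now be the event

$$|P_N(A_j)-P(A_j)|\le\tfrac s2P(A_j)\ \text{ for all }j,\qquad \mathbb E_{P_N}[H\mathbf 1_{K^c}]\le\gamma/4.$$

On $G_N$ we have $\kappa:=P_N(K)/P(K)\ge1/2$. Since $(1-s/2)/(1+s/2)\ge1-s$, Lemma 3.2 applies in both directions to $P(\cdot\mid K)$ and $P_N(\cdot\mid K)$. For all $x,t,l$ it gives

$$\kappa\,\mathbb E_P[\mathbf 1_K\,l(c-t-\delta)]\le\mathbb E_{P_N}[\mathbf 1_K\,l(c-t)]\le\kappa\,\mathbb E_P[\mathbf 1_K\,l(c-t+\delta)],$$

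where $c=c(x,\xi)$. Restore the contributions from $K^c$, take suprema over $l$, and use (4.8):

$$v_N(x,r(x)+2\delta)\le-\tfrac78\kappa\gamma+\tfrac14\gamma<0,\qquad v_N(x,r(x)-2\delta)\ge\tfrac78\kappa\gamma-\tfrac14\gamma>0.$$

Thus $\sup_X|r_N-r|\le2\delta$ on $G_N$.

**Step 3: the probability of $G_N$.** By the strong law of large numbers, almost surely $G_N$ holds for all large $N$. Hence $r_N\to r$ uniformly and $\vartheta_N\to\vartheta$. On $G_N$, every $(x,t)\in\mathcal F_N$ satisfies $(x,t+2\delta)\in\mathcal F$. The set $\mathcal F$ is closed by dominated convergence, so assertion (ii) follows as in Theorem 3.1.

Under the exponential moment condition, Markov's inequality gives

$$\operatorname{Prob}\big(\mathbb E_{P_N}[H\mathbf 1_{K^c}]>\gamma/4\big)\le\Big(\mathbb E_P\big[e^{\sigma(H\mathbf 1_{K^c}-\gamma/4)}\big]\Big)^N.$$

The base equals 1 at $\sigma=0$, where its right derivative is at most $-\gamma/8$. It is therefore less than 1 for small $\sigma>0$. Together with (3.4), this shows that $\operatorname{Prob}(G_N^c)$ decays exponentially. Since $\delta\in(0,1]$ was arbitrary, (3.5) follows. ■

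**Remark 4.1** One might read (C1) with the indicator outside $l$. Taking $N=1$ then bounds the losses almost surely outside a compact set, and (C2) bounds them on that set and bounds $l(0)$. Each $H_t$ is then essentially bounded, so Theorem 4.1 proves the theorem of [2] under this reading too.

On the other hand, (C1) cannot be weakened to mere integrability of the envelope. Take $X=\{0\}$, $c(0,\xi)=\xi$, the single loss $l(y)=y$, and $P(\xi>u)=u^{-2}$ for $u\ge1$. All the other hypotheses of [2] hold. Here $\vartheta=2$ and $\vartheta_N$ is the sample mean, so
$$\operatorname{Prob}(\vartheta_N-\vartheta\ge\delta)\ge\operatorname{Prob}\big(\xi^1\ge(2+\delta)N\big)=\big((2+\delta)N\big)^{-2},$$
which rules out an exponential rate.

## 5 Conclusion

For a continuous cost, a compact decision set and compact support, relative errors in finitely many cell frequencies can be offset by a small amount of cash, simultaneously for all convex non-decreasing losses. This proves the convergence theorem of [2] with fewer hypotheses, and without nets of functions, uniform large deviation theory or error bounds. With a Slater condition and exponential moments of the envelope, the same inequality also covers unbounded support.

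## A Convexity of the loss function

We show that, on a nonatomic probability space, convexity of the measure $\rho$ in (1.1) implies convexity of $l$. The result is due to Weber [14, Corollary 3.1], and we claim no novelty for the argument.

Subtract a constant so that $\lambda=0$, and let $g(y):=\lim_{u\uparrow y}l(u)$. Since $0$ is interior to the range of $l$, the function $g$ takes both signs. For a random variable $Y$ with finitely many values, $\rho(-Y)\le0$ holds exactly when $\mathbb E[l(Y-t)]\le0$ for all $t>0$, that is, when $\mathbb E[g(Y)]\le0$.

Given $y,y'\in\mathbb R$, put $\mu:=(g(y)+g(y'))/2$. Choose $q\in(0,1]$ and $w\in\mathbb R$ with $q\mu+(1-q)g(w)=0$. Take disjoint events $A,B$, each of probability $q/2$. Let $Y$ equal $y$ on $A$, $y'$ on $B$ and $w$ elsewhere, and obtain $Y'$ by exchanging $y$ and $y'$.

Then $\rho(-Y)\le0$ and $\rho(-Y')\le0$, so convexity gives $\rho(-(Y+Y')/2)\le0$. This says that
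$$q\,g\big((y+y')/2\big)+(1-q)g(w)\le0,$$
and hence $g((y+y')/2)\le\mu$. Being monotone and midpoint convex, $g$ is convex and continuous. Finally, $g(y)\le l(y)\le g(y+\epsilon)$ for all $\epsilon>0$, so $l=g$. ■
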